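# Approximation Limits for Parallel-Block Construction on Two Cores

Claude

*Autonomous unpublished manuscript*

**Abstract**

A block builder that executes transactions in parallel must select transactions of maximum total reward and schedule them within a runtime budget, never running two conflicting ones together. Karmegam, Popa, Kiffer and Fernández Anta gave a $(2/3-\delta)$-approximation for this problem on two cores with lengths in $\{1,2\}$. They asked whether this ratio is tight and what happens for other lengths. We study how far it can be improved on two cores.

Let $\rho^*\approx0.768$ be the root in $(0,1)$ of $e^{-\rho}=2(1-\rho)$. For every $\delta>0$ there is a constant $L$ such that approximating the problem within $\rho^*+\delta$ is NP-hard for lengths in $\{1,L\}$, even if transactions of equal length always conflict. On such instances the constant is exact, since we give a randomized $(\rho^*-\delta)$-approximation for them. For arbitrary lengths and conflicts we give a randomized $(\sqrt3-1-\delta)$-approximation, where $\sqrt3-1\approx0.732$.

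We also classify all sets of lengths. Unless P = NP, the two-core problem has a polynomial-time approximation scheme (PTAS) exactly when the allowed lengths lie in $\{a,2a\}$ for some $a$. For lengths in $\{1,2\}$ it has a randomized fully polynomial scheme (FPTAS), and it has a deterministic one if and only if Exact Matching is in P.

**Keywords and phrases** Blockchain, Scheduling with Conflicts, Hardness of Approximation, Exact Matching

## 1 Introduction

A second core can double the work done in a block, provided that the builder finds transactions that may run side by side. If all transactions have the same length, this is a matching problem and can be solved exactly. If lengths differ, a long transaction can run alongside many short ones, and the two cores need not finish their transactions together.

Karmegam, Popa, Kiffer and Fernández Anta [16] studied this setting as part of the *Parallel-Block Construction* (PBC) problem, introduced in [15]. For two cores they proved NP-completeness with lengths in $\{1,3\}$ and gave a $(2/3-\delta)$-approximation with lengths in $\{1,2\}$.

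### 1.1 Problem Overview

Four questions about heterogeneous transactions are left open in [16]: whether $2/3$ is tight for $\{1,2\}$, the exact complexity of $\{1,2\}$, the approximability of $\{1,3\}$, and the behaviour of arbitrary or unbounded lengths. We address each of them for two cores. Throughout, $\rho^*=0.7680\ldots$ denotes the unique solution in $(0,1)$ of

$$e^{-\rho}=2(1-\rho).$$

We call an instance *two-class* if it has two lengths and any two transactions of equal length conflict. The hard $\{1,3\}$ instances of [16] have this form.

### 1.2 Related Work

**Makespan under conflicts.** Even, Halldórsson, Kaplan and Ron [8] consider scheduling *all* jobs on two machines. They solve lengths $\{1,2\}$ exactly by matching techniques and prove APX-hardness for $\{1,2,3,4\}$. Bendraouche, Boudhar and Oulamara [2] prove NP-hardness with only two lengths. For the reward objective, we prove a constant gap for every pair of lengths whose ratio is not 2. We also show that adding selection to the tractable case $\{1,2\}$ makes it as hard as Exact Matching.

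**Reward under a common deadline.** Zinder, Berlińska and Peter [21] study the objective of PBC. They solve unit lengths on two machines, and give integer programs and heuristics for general lengths. For arbitrary lengths on two cores, we know of no published guarantee above the $1/2-\delta$ obtained by solving a knapsack problem on one core.

**Coverage and rounding.** Our main reduction starts from Feige's set systems [9], in the form used by Feige, Lovász and Tetali [10]. Putting a price on each set follows the facility-location lower bound of Guha and Khuller [14]. Our algorithms use configuration LPs as in [11]. The algorithm for arbitrary lengths applies the rounding of Kleinberg and Tardos [17], in its exponential-clock form [5], and stops it early.

**Exact Matching.** This problem was posed by Papadimitriou and Yannakakis [19] and has a randomized polynomial-time algorithm [18]. Recent preprints give deterministic algorithms running in polynomial time on bipartite graphs [7] and in subexponential time on general graphs [12]. To our knowledge, membership in P is open for general graphs. Our PTAS uses the patching argument of Berger et al. [3].

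| Lengths | Conflicts | Result | Reference |
|---|---|---|---|
| $\{1,L\}$, $L=L(\delta)$ | Two-class | NP-hard to approximate within $\rho^*+\delta$ | Theorem 6 |
| $\{1,L\}$, any $L$ | Two-class | Randomized $(\rho^*-\delta)$-approximation | Theorem 8 |
| $\{a,b\}$, $a<b\ne2a$ | Two-class | No PTAS unless P = NP | Theorem 10 |
| $\{1,2\}$ | Arbitrary | Equivalent to Exact Matching for unit rewards | Theorem 13 |
| $\{1,2\}$ | Arbitrary | Randomized FPTAS; deterministic PTAS | Corollary 14, Theorem 15 |
| Arbitrary | Arbitrary | Randomized $(\sqrt3-1-\delta)$-approximation | Theorem 21 |

**Table 1** Results for PBC on two cores.

### 1.3 Our Contributions

**A Sharp Threshold for Two-Class Instances.** Unless P = NP, no polynomial-time algorithm has a constant ratio above $\rho^*$ on all two-class instances with lengths of the form $\{1,L\}$. A randomized algorithm attains $\rho^*-\delta$ on these instances.

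**A Dichotomy for Length Sets.** For $\{1,2\}$ the ratio $2/3$ improves to $1-\delta$. Unless P = NP, this is impossible for $\{1,3\}$ and for every other set not contained in some $\{a,2a\}$.

**Equivalence with Exact Matching.** Solving $\{1,2\}$ exactly is equivalent to Exact Matching for unit or unary rewards, and to its weighted version for binary rewards.

**$(\sqrt3-1-\delta)$-Approximation for Arbitrary Lengths.** A randomized algorithm beats $2/3$ on all two-core instances. Unless NP = RP, the best achievable ratio therefore lies between $\sqrt3-1$ and $\rho^*$. We do not close this gap of about $0.036$.

### 1.4 Organization of the Paper

Section 2 fixes notation. Section 3 treats two lengths: the threshold $\rho^*$ in Sections 3.1 and 3.2, general pairs in Section 3.3, and $\{1,2\}$ in Sections 3.4 and 3.5. Section 4 treats arbitrary lengths, and Section 5 lists open questions.

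## 2 Preliminaries

**Transactions and conflicts.** There are $n$ transactions. Transaction $v$ has a positive integer length $t_v$ and a rational reward $w_v\ge0$, and $w(X)$ is the total reward of a set $X$. Two transactions are *compatible* if they do not conflict. Every conflict graph arises from write sets, by using one key per conflicting pair. In our reductions, pairs that are not declared compatible conflict.

**Schedules.** A schedule assigns an interval $[s_v,s_v+t_v)$, with $s_v\ge0$, to each selected transaction. It is *feasible* if at most two transactions run at any time and overlapping transactions are compatible. Such intervals can always be assigned to two cores.

▶ **Problem 1** (Two-core PBC). *Given transactions, conflicts and an integer budget $B$, find a feasible schedule of makespan at most $B$ and maximum reward. We write $OPT$ for this reward, and $\mathrm{PBC}(\Lambda)$ for the restriction to lengths in $\Lambda$.*

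▶ **Definition 2** (Two-class instance). *An instance is two-class if it has two lengths, called short and long, and any two transactions of equal length conflict.*

A two-class instance cannot use a third core. Theorems 6 and 10 therefore hold for every number of cores $p\ge2$.

If all lengths are multiples of $g$, rounding all start times down to multiples of $g$ keeps disjoint intervals disjoint. We may thus divide the lengths by their greatest common divisor and assume integer start times. A *slot* is an interval $[j,j+1)$ with $j$ an integer. A *component* of a schedule is a connected component of the graph joining overlapping transactions. Distinct components occupy disjoint time intervals.

**Tools.** Our randomized algorithms always return feasible schedules, and their ratios refer to expected reward. We describe them using real numbers. Finite precision changes the output distribution by an arbitrarily small amount, which is absorbed in $\delta$.

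We use LPs with polynomially many constraints and exponentially many variables. If the dual can be separated in polynomial time, an optimal solution of polynomial support can be found in polynomial time [13].

▶ **Lemma 3** (Efron–Stein; see [4, Theorem 3.1]). *Let $Z$ be a bounded function of independent variables $\xi_1,\dots,\xi_m$. For each $i$, let $Z_i$ be a bounded function of the variables other than $\xi_i$. Then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.*

## 3 Transactions of Two Lengths

### 3.1 Hardness of Approximation for Lengths $\{1,L\}$

A *Label Cover* instance is a bipartite graph $(X,Y,E)$ with a map $\pi_{uz}:\Sigma_X\to\Sigma_Y$ on each edge $uz$. A labeling $\ell$ satisfies $uz$ if $\pi_{uz}(\ell(u))=\ell(z)$. The PCP theorem and parallel repetition give the following.

▶ **Theorem 4** ([9, 20]; see also [6, Section 2]). *For every $\eta>0$ there are alphabets $\Sigma_X,\Sigma_Y$ and integers $d_X,d_Y$ with the following property. On instances with all degrees $d_X$ in $X$ and $d_Y$ in $Y$, it is NP-hard to distinguish whether all edges can be satisfied or at most an $\eta$ fraction can.*

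The next lemma is Feige's construction [9, 10]. We include a proof because we need the set size to be a constant.

▶ **Lemma 5.** *For every $\epsilon>0$ there is $L\ge2$ such that, given a set $U$ of size $kL$ and a family of $L$-element subsets, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$ members partition $U$.*
- *No: for every $x\in[0,1]$, any $xk$ members cover at most $(1-e^{-x}+\epsilon)|U|$ elements.*

**Proof.** Take an instance from Theorem 4 and integers $h,m\ge2$, chosen below. The elements are the tuples $(z,u_1,\dots,u_h,f)$, where $z\in Y$, each $u_i$ is a neighbor of $z$, and $f:\Sigma_Y\to\{1,\dots,h\}$. For $u\in X$ and $\ell\in\Sigma_X$, the set $S(u,\ell)$ contains this element if some $i$ has $u_i=u$ and $f(\pi_{uz}(\ell))=i$. Every set has size $L=d_Xd_Y^{h-1}h^{|\Sigma_Y|}$, and $|U|=kL$ for $k=|X|$.

If a labeling $\ell$ satisfies all edges, an element lies in $S(u,\ell(u))$ exactly when $u=u_{f(\ell(z))}$. These $k$ sets partition $U$.

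Now suppose that at most an $\eta$ fraction of the edges can be satisfied. Choose $xk$ sets, and let $Q(u)$ be the list of labels chosen at $u$. In a uniformly random element each $u_i$ is uniform in $X$, so $\mathbb E|Q(u_i)|=x\le1$. Some list $Q(u_i)$ has more than $m$ labels with probability at most $h/m$.

Label each $u$ by a random member of $Q(u)$. Independently, label each $z$ by projecting a random member of the list of a random neighbor. Use arbitrary labels when lists are empty. This labeling satisfies at most an $\eta$ fraction of the edges. Hence, for $i\ne j$, the probability that $Q(u_i)$ and $Q(u_j)$ both have size at most $m$ and have intersecting projections is at most $m^2\eta$.

So the $h$ projected lists are pairwise disjoint, except with probability at most $h/m+h^2m^2\eta$. When they are disjoint, a random $f$ leaves the element uncovered with probability at least $(1-1/h)^{\sum_i|Q(u_i)|}$. By Jensen's inequality, the uncovered fraction of $U$ is at least

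$$(1-1/h)^{hx}-h/m-h^2m^2\eta .$$

Choosing $h$, then $m$, then $\eta$ makes this at least $e^{-x}-\epsilon$ for all $x\in[0,1]$. ◀

▶ **Theorem 6.** *For every $\delta>0$ there is $L$ such that it is NP-hard to approximate $\mathrm{PBC}(\{1,L\})$ within $\rho^*+\delta$, even on two-class instances.*

**Proof.** Take an instance from Lemma 5 and a rational $\beta\in(0,1)$.

- Each element becomes a short transaction of length 1 and reward 1.
- Each set becomes a long transaction of length $L$ and reward $(1-\beta)L$, compatible with its elements.
- The budget is $B=kL$.

*Yes case.* Run the $k$ sets of the partition on one core, each alongside its elements. The reward is $(2-\beta)B$.

*No case.* A feasible schedule contains $xk$ long transactions for some $x\le1$. At most $(1-e^{-x}+\epsilon)B$ short transactions run alongside them. Each of the other $(1-x)B$ slots holds at most one short transaction. The reward is therefore at most

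$$(2-\beta x-e^{-x}+\epsilon)B\ \le\ (2-\beta+\beta\ln\beta+\epsilon)B,$$

since $\beta x+e^{-x}$ is minimized at $x=-\ln\beta$.

*The gap.* At $\beta=e^{-\rho^*}=2(1-\rho^*)$ we have

$$\frac{2-\beta+\beta\ln\beta}{2-\beta}=\frac{2\rho^*-2\rho^*(1-\rho^*)}{2\rho^*}=\rho^* .$$

A rational $\beta$ close to this value and a small $\epsilon$ make the ratio between the two cases less than $\rho^*+\delta/2$. ◀

▶ **Remark 7.** The same gap excludes randomized algorithms unless NP = RP. Taking $\beta=0$ and using $x\le1$ gives hardness $1-\frac1{2e}+\delta$ when every reward equals the length, that is, when all tips are equal.

### 3.2 $(\rho^*-\delta)$-Approximation for Two-Class Instances with Lengths $\{1,L\}$

Write $\rho=\rho^*$ and fix a large integer $M$. A *star* $C$ is a long transaction with at most $L$ compatible short ones, and its duration is $d(C)=L$. A *single* is one short transaction, and its duration is 1. Every feasible schedule splits into stars and singles. Consider the following LP over stars and singles:

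$$\max\sum_Cw(C)x_C\quad\text{s.t.}\quad x_v:=\sum_{C\ni v}x_C\le1\ \ \forall v,\qquad\sum_Cd(C)x_C\le(1-1/M)B,\qquad x\ge0 .$$

Its value $W$ is at least $(1-1/M)OPT$. The dual is separated by sorting the short transactions compatible with each long one by their reduced rewards.

**Algorithm 1** Two-class instances with lengths in $\{1,L\}$

1. If $B<M^3L$, try every set of $j\le B/L$ long transactions. Assign short transactions to their slots and to the other $B-jL$ slots by maximum-weight capacitated bipartite matching. Return the best schedule.
2. Otherwise solve the LP. Independently, each long transaction picks at most one of its stars, picking $C$ with probability $\rho x_C$.
3. For a short transaction $v$, let $q_v$ be the probability that some picked star contains it. Toss an independent coin for $v$ that shows heads with probability $r_v=(\rho x_v-q_v)/(1-q_v)$.
4. Run the picked stars one after another, keeping one copy of each short transaction in them. Then run, one at a time, the other short transactions whose coins show heads.
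5. Return this schedule if its length $Z$ is at most $B$, and the empty schedule otherwise.

▶ **Theorem 8.** *For every fixed $\delta>0$ and large enough $M$, Algorithm 1 is a randomized polynomial-time $(\rho^*-\delta)$-approximation for two-class instances with lengths in $\{1,L\}$. Here $L$ may be part of the input.*

**Proof.** Step 1 is exact and polynomial, so assume $B\ge M^3L$.

*Expected reward.* Let $y_v\le x_v$ be the total LP weight of the stars containing a short transaction $v$. Concavity, independence and the union bound give

$$(2\rho-1)y_v=(1-e^{-\rho})y_v\le1-e^{-\rho y_v}\le q_v\le\rho y_v .$$

Thus $0\le r_v\le\rho x_v$, and Step 4 selects every transaction $v$ with probability exactly $\rho x_v$. Its expected reward is $\rho W$.

*Expected length.* A short transaction runs alone with probability $\rho x_v-q_v\le(x_v-y_v)+(1-\rho)y_v$. Also $\sum_vy_v\le L\sum_{\text{stars}}x_C$. Hence

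$$\mathbb EZ\le\rho L\sum_{\text{stars}}x_C+\sum_{\text{singles}}x_C+(1-\rho)L\sum_{\text{stars}}x_C\le(1-1/M)B .$$

*Overflow.* Compared with picking nothing, picking a star increases $Z$ by an amount in $[0,L]$. Turning a coin to heads increases $Z$ by at most 1. Lemma 3 gives

$$\operatorname{Var}Z\le L^2\sum_{\text{stars}}x_C+\sum_{v\text{ short}}x_v\le2LB.$$

Since $L\le B/(2M)$, Chebyshev's inequality gives $\Pr[Z>B-L]\le8/M$.

Changing one pick or one coin changes $Z$ by at most $L$. So $\Pr[Z>B]\le8/M$ holds even conditioned on a given star being picked, or on a given coin showing heads. The reward in Step 4 is at most the total reward of the picked stars and the heads, which has expectation at most $2W$. Step 5 therefore loses at most $16W/M$ in expectation. The ratio is at least $(\rho-16/M)(1-1/M)$. ◀

### 3.3 Hardness of Approximation for Lengths $\{a,b\}$, $b\ne2a$

▶ **Theorem 9** (Alimonti and Kann [1]). *For some $\eta>0$, it is NP-hard to approximate Maximum Independent Set in cubic graphs within $1-\eta$.*

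▶ **Theorem 10.** *For all positive integers $a<b$ with $b\ne2a$, there is $\delta>0$ such that it is NP-hard to approximate $\mathrm{PBC}(\{a,b\})$ within $1-\delta$, even on two-class instances.*

**Proof.** We may assume $\gcd(a,b)=1$, so $b\ge3$. Hidden constants depend on $a$ and $b$.

A *brick* is the schedule on $[0,ab)$ with $a$ long transactions on one core and $b$ short ones on the other. In a copy of the brick, two transactions are compatible if they overlap in this schedule. Given a cubic graph $(V,E)$ and an integer $k$, build the following instance.

1. **Vertices.** For each $x\in V$ take a copy $P_x$ of the brick. Assign three distinct short transactions of $P_x$ to the three edges at $x$. Each edge thus has two *ports*, one at each endpoint.
2. **Edges.** For each $e\in E$ take a copy $A_e$ of the brick without its first short transaction. Make its first long transaction $h_e$ compatible with both ports of $e$.
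3. **Parameters.** Rewards equal the length in each $P_x$ and twice the length in each $A_e$. Set $B=ab(|E|+k)$ and $W=2B+(2ab-a)|E|$.

Every feasible schedule has reward $W-D$, where $D$ is the total idle time of the two cores plus the total length of the unscheduled transactions in the sets $A_e$.

*Completeness.* Given an independent set of size $k$, run $P_x$ for each of its vertices. Complete each $A_e$ to a brick using a port at an endpoint outside the set. Then $D=0$.

*Soundness.* From any schedule we extract an independent set of size at least $k-O(D+1)$.

Call a component *full* if both cores are busy throughout it. A full component is laid out as a brick, because $a$ and $b$ are coprime.

At most $D$ slots have an idle core, and they leave at most $D+1$ intervals in which both cores are busy. In such an interval the long transactions run back to back, and so do the short ones. Their endpoints coincide every $ab$ time units, and consecutive coincidences enclose a full component. Hence full components cover all but $D+2ab(D+1)$ of the time, and there are at least $|E|+k-O(D+1)$ of them.

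Call $e$ *good* if all transactions of $A_e$ lie in full components. All but $O(D+1)$ edges are good. We claim that for a good edge, $A_e$ and one port of $e$ form a component.

The short transactions of $A_e$ have total length $ab-a$ and can overlap only long transactions of $A_e$. So $h_e$ overlaps the ports for a total time of exactly $a$. If one port lies inside $h_e$, then $A_e$ and this port overlap nothing else. They form a union of full components containing $a$ long transactions, which is a single component. Otherwise both ports overlap $h_e$ partially, one at each end, so $a\ge2$. The remaining $b-a$ time units of $h_e$ are then filled by whole short transactions. This gives $a\mid b$, a contradiction, and the claim follows.

Thus at most $|E|+O(D+1)$ full components meet the sets $A_e$. Every other full component is an entire $P_x$, so there are at least $k-O(D+1)$ such vertices $x$. By the claim, no good edge joins two of them. Removing one endpoint of each edge that is not good leaves the required independent set.

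*The gap.* Try every $k$. When $k$ is the independence number, $k\ge|V|/4$ and $OPT=W=O(k)$. A $(1-\delta)$-approximation then yields an independent set of size $(1-O(\delta))k-O(1)$. Graphs of bounded size can be solved directly, so for small $\delta$ the result follows from Theorem 9. ◀

### 3.4 Equivalence with Exact Matching for Lengths $\{1,2\}$

▶ **Problem 11** (Exact Matching). *Given a graph with red and blue edges and an integer $k$, decide whether some perfect matching has exactly $k$ red edges. In* Weighted Exact Matching *the edges also have integer weights, written in binary, and we seek such a matching of maximum weight.*

Parallel edges may be allowed, since subdividing an edge twice with blue edges of weight zero preserves both problems. A matching can be found from a decision procedure by deleting edges one at a time.

Given an instance of $\mathrm{PBC}(\{1,2\})$, build a graph $H$ as follows.

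- A long transaction $v$ has two vertices $v^0,v^1$. A short one has a single vertex $v^0=v^1$.
- For compatible $u,v$ and $i\in\{0,1\}$, there is a red edge $u^iv^i$. Every vertex also has a red loop. All of these have weight 0.
- Every transaction has a blue edge $v^0v^1$ of weight $-w_v$. It is a loop if $v$ is short.

A *cover* is a set of edges and loops meeting each vertex exactly once. It *selects* the transactions whose blue edge it omits. Their reward is the weight of the cover plus $\sum_vw_v$.

▶ **Lemma 12.** *A set of transactions has a feasible schedule of makespan at most $t$ if and only if it is selected by a cover with at most $t$ red members.*

**Proof.** (⇒) For each nonempty slot $[j,j+1)$, take the red edge or loop on the vertices with superscript $j\bmod2$ of the transactions running in it. A long transaction occupies one even and one odd slot, so each of its vertices is met once. Add the blue edges of the unscheduled transactions.

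(⇐) Identify $v^0$ with $v^1$. Each selected short transaction meets one red member, and each selected long one meets two. The red members therefore form paths, possibly ending in loops, and cycles of long transactions.

Give the members of a path consecutive slots. Each long transaction on it then receives two consecutive slots. Along a cycle the superscripts of the edges alternate, so the cycle has an even number $2j$ of edges. Its transactions can run as $j$ aligned pairs in $2j$ slots. ◀

Let $H^+$ consist of $H$ without its loops, together with a mirror copy whose edges are blue and have weight 0. Replace each loop of $H$ by an edge of the same color and weight from its vertex to the mirror of that vertex. Perfect matchings of $H^+$ restrict to covers, and each cover extends to one by mirroring. Both operations preserve the weight and the red count.

▶ **Theorem 13.** *Under deterministic polynomial-time Turing reductions, solving $\mathrm{PBC}(\{1,2\})$ exactly is equivalent to*

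1. *Exact Matching, if all rewards are 1, and also if rewards are integers written in unary;*
2. *Weighted Exact Matching, if rewards are written in binary.*

**Proof.** *From PBC to matching.* By Lemma 12, it suffices to solve Weighted Exact Matching in $H^+$ for each $k\le\min\{B,2n\}$, after scaling the rewards to integers.

For unary rewards, let $N$ exceed the number of vertices of $H^+$. Give red edges cost 1, and give a blue edge of weight $-w$ cost $Nw$. The cost of a perfect matching is polynomially bounded and determines both its red count and its weight. Replace each edge of cost $c$ by a path of $2c+1$ edges, in which $c$ of the odd-numbered edges are red and all other edges are blue. Each possible total cost is now one Exact Matching query.

*From Exact Matching to PBC.* Let the graph have $2m$ vertices. Each vertex becomes a short transaction, and two of these are compatible if a blue edge joins them. Each red edge becomes a long transaction compatible with its two endpoints. All rewards are 1, and $B=m+k$.

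A schedule with $n_1$ short and $n_2$ long transactions has $n_1\le2m$ and $n_1+2n_2\le2m+2k$. Its reward is thus at most $2m+k$, with equality exactly when $n_1=2m$, $n_2=k$ and no core is idle. In that case each long transaction runs alongside its two endpoints, and the other vertices run in blue pairs. This is a perfect matching with $k$ red edges. Conversely, such a matching gives a schedule of reward $2m+k$ and length $2k+(m-k)=B$.

*Weights.* Shift all weights to be nonnegative, and replace each edge by a path of three edges. The first is red and carries the weight. The second is blue, the third has the original color, and both have weight 0. The target red count becomes $m+k$, and only red edges have nonzero weight.

Apply the previous reduction with reward $N$ for short transactions and $N$ plus the edge weight for long ones, where $N$ exceeds the total weight. An optimal schedule first maximizes the number of transactions and then the weight. ◀

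▶ **Corollary 14.** *$\mathrm{PBC}(\{1,2\})$ has a randomized FPTAS. It has a deterministic FPTAS if and only if Exact Matching is in P.*

**Proof.** Discard transactions longer than $B$, so that $OPT\ge w_{\max}$. Rounding rewards down to multiples of $\epsilon w_{\max}/n$ loses at most $\epsilon\,OPT$ and leaves integer rewards of at most $n/\epsilon$ after scaling. Apply Theorem 13, using either the randomized algorithm of [18] or a deterministic one. Conversely, an FPTAS with $\epsilon<1/n$ solves unit-reward instances exactly. ◀

### 3.5 A Deterministic PTAS for Lengths $\{1,2\}$

▶ **Theorem 15.** *$\mathrm{PBC}(\{1,2\})$ has a deterministic polynomial-time algorithm with ratio $1-4/(B+2)$, and hence a deterministic PTAS.*

**Proof.** We first obtain reward at least $OPT$ in $B+2$ slots, using the patching argument of [3].

For an edge set of $H^+$, let $\omega$ be its weight and $r$ its red count. For $\lambda\ge0$, maximize $\omega-\lambda r$ over perfect matchings. If a maximizer for $\lambda=0$ has $r\le B$, it gives an optimal schedule. Otherwise, since maximizers have $r=0$ for large $\lambda$, parametric search finds $\lambda>0$ and two maximizers $\mathcal M_1,\mathcal M_2$ with $r(\mathcal M_1)\le B<r(\mathcal M_2)$.

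Switching any cycle of their symmetric difference preserves optimality. By switching the cycles one at a time, we may assume that the difference is a single cycle $e_1,f_1,\dots,e_s,f_s$ with $e_i\in\mathcal M_1$. The changes in $\omega-\lambda r$ from exchanging $e_i$ for $f_i$ sum to zero. Rotate the indices so that all their prefix sums are nonnegative.

Each exchange changes $r$ by at most 1, so some prefix of exchanges gives an edge set with $r=B$. Its value $\omega-\lambda B$ is at least that of the maximizers. Its weight is therefore at least the weight of every perfect matching with $r\le B$.

Remove the last edge added, if there is one. All weights are nonpositive, so $\omega$ does not decrease, and what remains is a matching missing at most two vertices. Restrict it to $H$ and add red loops at the missed vertices. Lemma 12 gives a schedule of reward $R\ge OPT$ in $B+2$ slots.

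Value each slot by the total reward of the transactions running in it. The values sum to at most $2R$, so emptying and removing the two cheapest slots loses at most $4R/(B+2)$. For a PTAS, solve instances with $B\le4/\delta$ by enumeration. ◀

▶ **Corollary 16.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\Lambda$ be a set of positive integers. Then $\mathrm{PBC}(\Lambda)$ has a PTAS if and only if $\Lambda\subseteq\{a,2a\}$ for some $a$.*

**Proof.** If $\Lambda\subseteq\{a,2a\}$, rescale and apply Theorem 15. Otherwise $\Lambda$ contains a pair $a<b$ with $b\ne2a$, and Theorem 10 applies. ◀

## 4 Transactions of Arbitrary Lengths

Let $\sigma=\sqrt3-1$ and $T=\ln(2+\sqrt3)<4/3$. Then

$$1-e^{-T}=\sigma\qquad\text{and}\qquad\sigma+\sigma^2/2=1 .$$

The algorithm solves an LP over short schedules and samples $T$ times as many of them as fit in the budget. Deleting repeated transactions empties both cores often enough to recover the excess time. We first set aside the most valuable transactions, so that the total time is concentrated.

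Fix a large integer $M$. Hidden constants in $O(1/M)$ are absolute.

### 4.1 Guessing the Most Valuable Transactions

Discard transactions longer than $B$ and assume $OPT>0$, so that $w_{\max}\le OPT\le nw_{\max}$. Fix an optimal schedule $S^\star$ with integer start times. List its rewards as $w_1\ge w_2\ge\cdots$, padded with zeros. Comparison with the harmonic series shows that some $K\le\lceil e^{M^4}\rceil$ has $w_K\le OPT/(KM^4)$.

Guess the least such $K$, guess $OPT$ within a factor of two, and rescale the rewards so that

$$KM^4/2\le OPT\le KM^4 .$$

Let $F$ consist of the first $K-1$ transactions in the list. All other transactions of $S^\star$ have reward at most 1. The endpoints of the intervals of $F$ cut $[0,B)$ into fewer than $2K$ *windows*.

Guess $F$ and the order, including ties, of these endpoints together with $0$ and $B$. For each window $I$, guess a power $c_I$ of $1+1/M$ with $c_I\le|I|\le(1+1/M)c_I$. There are polynomially many guesses for fixed $M$. Solving a system of linear inequalities places $F$ in $[0,B)$ with the guessed order and with every window of length at least $c_I$. We discard guesses that do not give a feasible schedule of $F$.

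A transaction $v\notin F$ is *eligible* for $I$ if it is compatible with the members of $F$ running in $I$, and

$$w_v\le1,\qquad t_v\le w_vc_I/M^3 .$$

Its *rounded length* $t^I_v$ is $t_v$ rounded up to a multiple of $\mu_I=c_I/(nM^2)$. Put $\Delta_I=3c_I/M^2=3n\mu_I$. For any set $X$ of transactions eligible for $I$,

$$w(X)\le2M\quad\Longrightarrow\quad\sum_{v\in X}t^I_v\le\Delta_I .\tag{1}$$

### 4.2 The Linear Program

▶ **Definition 17** (Piece). *A piece $C$ for $I$ is a feasible schedule of eligible transactions, with their rounded lengths, on the cores that $F$ leaves free in $I$. Its start times are multiples of $\mu_I$, its makespan $d(C)$ is at most $\Delta_I$, and:*

1. *$\sum_{v\in C}\lfloor nw_v\rfloor\le n(M+1)$;*
2. *apart from at most $M$ transactions, called anchors, its transactions are pairwise non-overlapping.*

Condition 1 implies $w(C)\le M+2\le2M$. Let $\mathcal P_I$ be the set of pieces for $I$, with pieces for different windows regarded as distinct. The LP is

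$$\max\sum_Cw(C)x_C\quad\text{s.t.}\quad\sum_{C\ni v}x_C\le1\ \ \forall v,\qquad\sum_{C\in\mathcal P_I}d(C)x_C\le(1+2/M)c_I\ \ \forall I,\qquad x\ge0.\tag{2}$$

▶ **Lemma 18.** *For the correct guess, the value of (2) is at least $(1-O(1/M))OPT-w(F)$.*

**Proof.** We delete transactions from $S^\star\setminus F$ in four steps.

1. Delete those crossing a window boundary. This loses at most $4K\le8\,OPT/M^4$.
2. Delete those not eligible for their window $I$. They satisfy $w_v<M^3t_v/c_I$ and have total length at most $4c_I$ in $I$. The loss is at most $8KM^3\le16\,OPT/M$.
3. In each window, sort the remaining transactions by start time. Split them into consecutive groups of reward in $[M,M+1]$, allowing the last group to be smaller. When a group begins, delete the at most two transactions of earlier groups that are still running. This loses at most $2\,OPT/M$. Afterwards every component has reward at most $M+1$.
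4. Call a remaining transaction *maximal* if its interval is not contained in that of another remaining one. Of two equal intervals, call exactly one maximal. Number the maximal transactions by start time, and delete the residue class modulo $M$ of least reward. This loses at most $OPT/M$.

At most two transactions run at once. Hence a non-maximal transaction overlaps only the maximal one containing it, and two maximal transactions overlap only if they are consecutive in the numbering. After Step 4, each component has fewer than $M$ maximal transactions, and these serve as its anchors.

Reschedule each component $C$ from time 0 with rounded lengths. Start each transaction as early as possible after all transactions of $C$ that finished by its start in $S^\star$. Disjoint intervals stay disjoint, and all start times are multiples of $\mu_I$. The duration grows by at most $|C|\mu_I$, and it is at most $\Delta_I$ by (1).

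The components are now pieces with no transaction in common. Their total duration in $I$ is at most $|I|+n\mu_I\le(1+2/M)c_I$, so they form an integral solution of (2). ◀

▶ **Lemma 19.** *For fixed $M$, the LP (2) can be solved in polynomial time.*

**Proof.** To separate the dual we must maximize $\sum_{v\in C}(w_v-\pi_v)-\lambda_Id(C)$ over $\mathcal P_I$, for given prices $\pi_v,\lambda_I\ge0$.

Enumerate a bound on the makespan and the anchors with their start times. Also enumerate, with their start times, the at most $2M$ non-anchors that have an endpoint of an anchor in their interior. The endpoints of all these transactions cut the time into at most $6M+1$ intervals, and every further transaction lies within one of them.

A further transaction may use an interval if a core is free there, no enumerated non-anchor runs there, and it is compatible with any anchor running there. The only remaining constraints are the lengths of the intervals and Condition 1. These are constantly many knapsack constraints with polynomially bounded integer data, so dynamic programming finds the optimum. ◀

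### 4.3 $(\sqrt3-1-\delta)$-Approximation

**Algorithm 2** Arbitrary lengths. Run the following for every guess and return the best schedule.

1. Solve (2). For every $v\notin F$, add a dummy piece $\{v\}$ that belongs to no window. Choose its LP weight so that $\sum_{C\ni v}x_C=1$.
2. Give each piece in the support an independent exponential clock $\xi_C$ of rate $x_C$.
3. Each transaction is *claimed* by the piece containing it that has the smallest clock, provided this clock is at most $T$.
4. For each window $I$, keep in every piece of $\mathcal P_I$ only the transactions it claimed. Concatenate these pieces and cut out all times at which nothing runs. Let $Z_I$ be the resulting length and $R_I$ the reward.
5. If $Z_I>c_I$, view this schedule as cyclic and keep only the transactions inside a uniformly random arc of length $c_I$.
6. Place the result in window $I$, alongside $F$, and restore the true lengths.

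Let $W_I=\sum_{C\in\mathcal P_I}w(C)x_C$.

▶ **Lemma 20.** *For each window, $\mathbb ER_I=\sigma W_I$, $\ \mathbb EZ_I\le(1+2/M)c_I$, and $\operatorname{Var}Z_I\le(7c_I/M)^2$.*

**Proof.** *Expectations.* A piece $C$ claims $v\in C$ with probability $\int_0^Tx_Ce^{-s}\,ds=\sigma x_C$, which gives $\mathbb ER_I$.

For distinct $u,v\in C$, the pieces containing $u$ or $v$ have total rate at most 2. So $C$ claims both with probability at least

$$\int_0^Tx_Ce^{-2s}\,ds=(\sigma-\sigma^2/2)x_C .$$

It therefore claims at least one of them with probability at most $(\sigma+\sigma^2/2)x_C=x_C$. Every instant of $C$ thus survives Step 4 with probability at most $x_C$. Hence $\mathbb EZ_I\le\sum_{C\in\mathcal P_I}d(C)x_C\le(1+2/M)c_I$.

*Variance.* Let $C$ be any piece, including a dummy or a piece of another window. Let $Z_I^C$ be the value of $Z_I$ when $\xi_C$ is replaced by $\infty$. Only transactions claimed by $C$ are affected by this replacement.

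Call $v\in C$ *relevant* if $C\in\mathcal P_I$, or if another piece of $\mathcal P_I$ containing $v$ has clock at most $T$. Let $D_C$ be the sum of $t^I_v$ over the relevant transactions. Reassigning a relevant transaction changes $Z_I$ by at most $t^I_v$, and reassigning any other transaction of $C$ has no effect. Relevant transactions are eligible for $I$, so (1) gives

$$|Z_I-Z_I^C|\le D_C\,\mathbf 1[\xi_C\le T],\qquad D_C\le\Delta_I .\tag{3}$$

Moreover, $D_C$ is independent of $\xi_C$, and $\Pr[\xi_C\le T]\le Tx_C$.

For $v$ eligible for $I$, put $y_v=\sum_{C\in\mathcal P_I,\,C\ni v}x_C$. Some piece of $\mathcal P_I$ containing $v$ has clock at most $T$ with probability at most $Ty_v$. Therefore

$$\sum_Cx_C\,\mathbb ED_C\le(1+T)\sum_vt^I_vy_v\le2(1+T)\sum_{C\in\mathcal P_I}d(C)x_C\le4(1+T)c_I .$$

Lemma 3 now gives $\operatorname{Var}Z_I\le T\Delta_I\cdot4(1+T)c_I\le49c_I^2/M^2$. ◀

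▶ **Theorem 21.** *For every fixed $\delta>0$ and large enough $M$, Algorithm 2 is a randomized polynomial-time $(\sqrt3-1-\delta)$-approximation for two-core PBC with arbitrary lengths, rewards and conflicts.*

**Proof.** The running time follows from Lemma 19. Each transaction is claimed at most once. Each window receives eligible transactions, on its free cores, for a time of at most $c_I$. So the output is feasible, and it remains to analyze the correct guess.

In Step 5, each start time falls in the arc with probability $c_I/Z_I$. At most two transactions cross the end of the arc, and each has reward at most 1. Since $1/z\ge2-z$ for $z>0$, the expected reward kept, given the clocks, is at least

$$R_I-R_I\,(Z_I/c_I-1)^+-2 .$$

This bound also holds when $Z_I\le c_I$.

We have $R_I\le\sum_{C\in\mathcal P_I}w(C)\mathbf 1[\xi_C\le T]$, and $Z_I^C$ is independent of $\xi_C$. Applying (3) twice and then Lemma 20 gives

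$$\begin{aligned}
\mathbb E\big[R_I(Z_I/c_I-1)^+\big]
&\le\sum_{C\in\mathcal P_I}w(C)\,Tx_C\ \mathbb E\Big(\frac{Z_I^C+\Delta_I}{c_I}-1\Big)^{+}\\
&\le TW_I\ \mathbb E\Big(\frac{Z_I+2\Delta_I}{c_I}-1\Big)^{+}\\
&\le TW_I\Big(\frac2M+\frac6{M^2}+\frac7M\Big).
\end{aligned}$$

Summing over the fewer than $2K$ windows, the expected reward is at least

$$w(F)+\big(\sigma-O(1/M)\big)\sum_IW_I-4K .$$

By Lemma 18 and $4K\le8\,OPT/M^4$, this is at least $(\sigma-O(1/M))OPT$. ◀

## 5 Conclusions and Future Work

On two cores, the ratio $2/3$ of [16] can be raised to $1-\delta$ for lengths in $\{1,2\}$, and with randomization to $\sqrt3-1-\delta$ for all lengths. Unless NP = RP, no constant above $\rho^*$ is achievable for all lengths. For two-class instances with lengths of the form $\{1,L\}$, this constant is the exact threshold.

**Future work.** The main question is whether $\rho^*-\delta$ can be achieved on all two-core instances. For a fixed pair such as $\{1,3\}$, we have shown that the best ratio is at least $\sqrt3-1$ and, unless NP = RP, less than 1, but we have not determined it. Finally, our reductions, like those of [16], use access lists whose size grows with the instance, so they do not cover transactions that touch only a few keys.
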